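# Sample Complexity of Multilevel Coherent Risk Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multilevel risk program, the decision maker minimizes the same coherent risk measure at each of $T$ stages and anticipates doing so later. We ask how many samples are needed to find the optimal value, or a first-stage decision, to accuracy $\varepsilon$. We assume a known finite scenario tree, unknown probabilities bounded away from zero, bounded Lipschitz data, and uniform quadratic growth at every node and history. For fixed $T\ge2$, let $e_T=2^{2^{T-1}}$. For every law-invariant coherent risk measure except expectation and worst outcome, the worst-case number of samples has order between $\varepsilon^{-e_T/2}$ and $\varepsilon^{-e_T}$. The first order is exact for average value at risk, and the second for mean-semideviation. For these two measures, the lower bounds hold even with linear costs and box constraints. Precommitment and nested models need only $O(\varepsilon^{-2})$ samples in the same setting.

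## 1 Introduction

This paper studies how much data a risk-averse decision maker needs in order to anticipate their own later behavior. Let $\Omega$ be a finite set of sample paths with probabilities $p_\omega>0$. Let $\mathcal S_1=\{\Omega\},\mathcal S_2,\dots,\mathcal S_T$ be partitions of $\Omega$, each refining the one before. We call their elements *nodes*. Events unfold as follows:

- At stage $t=1,\dots,T$, the decision maker learns which node $S\in\mathcal S_t$ has occurred.
- Given the history $h=(x_1,\dots,x_{t-1})$ of feasible earlier decisions, they choose $x_t$ from a nonempty compact subset $X_S(h)$ of a Euclidean space.
- After stage $T$, the path $\omega$ is revealed and the total cost $C_\omega(x_1,\dots,x_T)$ is paid. This cost includes any final recourse.

We call the tree, feasible sets and costs the *model*. The extended two-stage problems of Eckstein [6] have $T=2$.

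Costs are evaluated by a coherent risk measure $\rho$ [1], that is, a monotone, convex, positively homogeneous and translation-invariant functional. We take $\rho$ to be defined on the bounded random variables of a standard atomless space, and to be *law invariant*, meaning that it depends only on their distributions. Examples are the expectation $\mathbb E$, the worst outcome $\max$, the mean-semideviation and the average value at risk:

$$\mathrm{MSD}_\gamma(Z)=\mathbb E[Z]+\gamma\,\mathbb E\big[[Z-\mathbb E[Z]]_+\big],\qquad \mathrm{AVaR}_\alpha(Z)=\frac1\alpha\int_{1-\alpha}^1F_Z^{-1}(u)\,du .$$

Throughout, $\gamma\in(0,1]$ and $\alpha\in(0,1)$. For $z\in\mathbb R^\Omega$, we write $\rho_{S,p}(z)$ for the risk of $z$ under $p$ conditioned on $S$.

A *precommitment* model minimizes $\rho$ of the total cost once, at the root, although the decision maker may later wish to abandon the plan. A *nested* model avoids this by composing one-step risk measures, but the composition of $\rho$ with itself reproduces $\rho$ only for $\mathbb E$ and $\max$ [9, 16]. The *multilevel* model of Eckstein [6] and Eckstein, Eskandani and Fan [7] keeps $\rho$ at every node and treats later optimal behavior as a constraint. It is a form of Strotz's consistent planning [18].

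To describe it, let a *policy* $\pi$ assign a decision $\pi_S(h)\in X_S(h)$ to each node and history. Let $J_S^{\pi,p}(h,x)$ be $\rho_{S,p}$ of the total cost when the history is $h$, the decision at $S$ is $x$, and $\pi$ is followed afterwards. The policy is *$\eta$-consistent for $p$* if

$$J_S^{\pi,p}\big(h,\pi_S(h)\big)\le J_S^{\pi,p}(h,x)+\eta\qquad\text{for all }S,\ h,\text{ and }x\in X_S(h).$$

For $\eta>0$, such policies exist by backward recursion. For $\eta=0$, existence is a known difficulty [12].

In applications $p$ is estimated, and a nearly indifferent follower can be tipped by a very small error. We therefore impose, at every node, the growth condition customary in the stability theory of optimization. The model is *$\kappa$-regular at $p$* if the following hold.

**Probabilities.** $p_\omega\ge1/\kappa$ for all $\omega$.

**Data.** Feasible decision sequences have norm at most $\kappa$. Each $C_\omega$ is $\kappa$-Lipschitz with $|C_\omega|\le\kappa$. Each $X_S(\cdot)$ is $\kappa$-Lipschitz in the Hausdorff distance.

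**Quadratic growth.** There is a policy $\pi^*$ such that, with $J^*_S=J_S^{\pi^*,p}$,

$$J_S^*(h,x)\ge J_S^*\big(h,\pi_S^*(h)\big)+\kappa^{-1}\|x-\pi_S^*(h)\|^2\qquad\text{for all }S,\ h,\text{ and }x\in X_S(h).\tag{1}$$

By backward induction, $\pi^*$ is then the only $0$-consistent policy, so tie-breaking conventions play no role. The *value* of the problem is $v=J^*_\Omega(\pi^*_\Omega)$.

> **Problem Class $\mathrm{SMLRP}(\rho,T,\kappa)$: Sampled Multilevel Risk Programming**
>
> **Input:** A $T$-stage model, and $n$ independent sample paths from an unknown $p$ at which the model is $\kappa$-regular.
>
> **Output:** An estimate $\hat v$ and a first-stage decision $\hat x_1$.
>
> **Errors:** The *value error* $\mathbb E|\hat v-v|$ and the *regret* $\mathbb E[J^*_\Omega(\hat x_1)-v]$.

Procedures may be randomized and may use unlimited computation. We call $\rho$ *spectral* if it is a mixture of AVaR measures, including the limiting cases $\mathbb E$ and $\max$.

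**Theorem 1** *Let $\rho$ be a law-invariant coherent risk measure, let $T\ge2$, and put $e_T=2^{2^{T-1}}$.*

*(a) A plug-in procedure for $\mathrm{SMLRP}(\rho,T,\kappa)$ has both errors at most $Kn^{-1/e_T}$. If $\rho$ is spectral, both are at most $Kn^{-2/e_T}$. The constant $K$ depends only on $T$ and $\kappa$.*

*(b) If $\rho\notin\{\mathbb E,\max\}$, there are $\kappa$ and $c>0$, depending only on $\rho$ and $T$, with the following property. For each large $n$ there is a model, $\kappa$-regular at two distributions, on which every procedure has value error at least $cn^{-2/e_T}$ under one of the two. The same holds for the regret.*

*(c) For $\rho=\mathrm{MSD}_\gamma$, statement (b) holds with $cn^{-1/e_T}$.*

*(d) For $\mathrm{AVaR}_\alpha$ in (b) and $\mathrm{MSD}_\gamma$ in (c), the models can be chosen with box constraints and affine costs. Alternatively, a single model with box constraints and quadratic polynomial costs serves for all large $n$.*

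For sufficiently large fixed $\kappa$, the worst-case number of samples needed for error $\varepsilon$ therefore has the following order.

| | $T=2$ | $T=3$ | $T=4$ | $T=5$ |
|---|---|---|---|---|
| Precommitment or nested (upper bound) | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Multilevel AVaR | $\varepsilon^{-2}$ | $\varepsilon^{-8}$ | $\varepsilon^{-128}$ | $\varepsilon^{-32768}$ |
| Multilevel MSD | $\varepsilon^{-4}$ | $\varepsilon^{-16}$ | $\varepsilon^{-256}$ | $\varepsilon^{-65536}$ |

The AVaR row applies to every spectral measure other than $\mathbb E$ and $\max$. The hard models use $2^{T-1}$ scalar decisions along a path. For general $\rho$, their costs are Lipschitz but need not be convex.

The closest earlier results are computational. The bilevel MSD and AVaR models are $\mathcal{NP}$-hard [6, 7], although test instances were solved by mixed-integer programming in [7]. For the complexity of general multilevel linear programs, see [20]. Eckstein [6] conjectured that hardness extends to other risk measures. Theorem 1 gives a statistical form of hardness for all the non-composable law-invariant coherent ones, and no improvement in solvers can remove it.

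On the statistical side, the classical bound for conditionally sampled scenario trees has an exponent linear in $T$ [15]. For nested conditional expectations, multilevel Monte Carlo reduces the exponent to $2$, up to logarithms [14]. Qualitative stability is known for risk-averse bilevel programs whose follower observes the random data [4], and sensitivity of risk measures to contamination is studied in [17]. We know of no earlier sample complexity bound for the multilevel risk model.

The argument proceeds in this order:

- Section 2 proves the upper bounds.
- Section 3 shows how $T$ levels can extract $2^{T-1}-1$ successive square roots while each level retains quadratic growth.
- Sections 4 and 5 realize this construction with MSD and AVaR.
- Section 6 realizes it with an arbitrary $\rho\notin\{\mathbb E,\max\}$, and derives a sharp bound on solution tolerances.
- Section 7 discusses the scope of the results.

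## 2 Stability of Multilevel Risk Models

A *distortion* is a concave nondecreasing function $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. It is continuous on $(0,1]$. By Kusuoka's theorem [10], whose continuity hypothesis holds automatically [8], there is a set $\mathcal W$ of distortions such that

$$\rho(Z)=\sup_{w\in\mathcal W}\rho_w(Z),\qquad \rho_w(Z)=a+\int_a^\infty w\big(\mathrm P\{Z>s\}\big)\,ds,\tag{2}$$

where $a$ is any lower bound for $Z$. A spectral measure equals a single $\rho_w$. Adding the identity function to $\mathcal W$ and taking the pointwise closure does not change $\rho$. We do both, so that $\mathcal W$ is compact by Helly's selection theorem and the supremum is attained.

For $0<u\le u'\le1$, concavity gives $w(u)\ge(u/u')w(u')$. Hence

$$0\le w(u')-w(u)\le\log(u'/u).\tag{3}$$

For positive probability vectors, put $d(p,q)=\max_\omega|\log(p_\omega/q_\omega)|$.

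**Lemma 2** *For every node $S$, we have $|\rho_{S,p}(z)-\rho_{S,q}(z)|\le4\,d(p,q)\|z\|_\infty$. If $\rho$ is spectral, then $\rho_{S,p}-\rho_{S,q}$ is also $4|\Omega|\,d(p,q)$-Lipschitz in the maximum norm.*

*Proof.* Write $d=d(p,q)$. The two conditional probabilities of any event are within a factor $e^{2d}$, so by (3) their distorted values differ by at most $2d$. The first claim now follows from (2).

For the second claim, fix an ordering $z_{(1)}\ge z_{(2)}\ge\cdots$ of the coordinates in $S$. On the corresponding cone, the difference equals $\sum_k\epsilon_k(z_{(k)}-z_{(k+1)})$, with constants $|\epsilon_k|\le2d$. The difference is continuous, so the Lipschitz bound on each cone holds globally. □

Every $\rho_{S,p}$ is $1$-Lipschitz in the maximum norm. By Lemma 2, replacing $p$ by $q$ therefore changes a precommitment or nested objective by at most $4\kappa T\,d(p,q)$, uniformly over plans. Together with (5) below, this gives the first row of the table.

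In the multilevel model an error travels in both directions. It passes backward from later decisions into the current objective, and then forward through the later responses to the perturbed current decision. Each single step is a standard estimate of the kind in [3, Section 4.4]. To track the round trip, define

$$\beta_{T+1}=1,\qquad\beta_t=\tfrac12\beta_{t+1}^2 .$$

Then $\beta_t=2^{1-2^{T+1-t}}$, and in particular $\beta_2=2/e_T$. In this section, $K$ denotes constants depending only on $T$ and $\kappa$. Note that $|\Omega|\le\kappa$.

**Proposition 3** *Let the model be $\kappa$-regular at $p$, and let $\pi$ be $\eta$-consistent for a positive probability vector $q$. Then $|J_\Omega^{\pi,q}(\pi_\Omega)-v|$ and $J_\Omega^*(\pi_\Omega)-v$ are both at most*

$$K\min\{1,\ d(p,q)+\eta\}^{\beta_2}.$$

*If $\rho$ is spectral, both are also at most $K\min\{1,\ d(p,q)+\sqrt\eta\}^{2\beta_2}$.*

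*Proof.* Let $\Phi_t(h,\omega)$ be the full decision sequence along $\omega$ when $\pi$ is followed from stage $t$ after history $h$. Define $\Phi_t^*$ in the same way for $\pi^*$. For $t=T+1$, both equal $h$.

We first show by backward induction that $\Phi_t^*(\cdot,\omega)$ is Hölder continuous with exponent $\beta_t$ and constant $K$. Assume this for $t+1$, and let $S\in\mathcal S_t$. Then $J^*_S$ is jointly Hölder with exponent $\beta_{t+1}$.

Take histories $h,h'$ at distance $r$, with optimal decisions $x,x'$. Choose $\tilde x\in X_S(h)$ within $\kappa r$ of $x'$, and $\tilde x'\in X_S(h')$ within $\kappa r$ of $x$. By (1),

$$\kappa^{-1}\|\tilde x-x\|^2\le J_S^*(h,\tilde x)-J_S^*(h,x)\le J_S^*(h',x')-J_S^*(h',\tilde x')+Kr^{\beta_{t+1}}\le Kr^{\beta_{t+1}}.$$

As $r\le2\kappa$, the map $\pi_S^*$ is Hölder with exponent $\beta_{t+1}/2$. The identity $\Phi_t^*(h,\omega)=\Phi_{t+1}^*((h,\pi_S^*(h)),\omega)$ completes the induction.

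Next define

$$E_t=\sup_{h,\omega}\|\Phi_t(h,\omega)-\Phi_t^*(h,\omega)\|,\qquad \Delta_t=\sup_{S\in\mathcal S_t,\,h,\,x}|J_S^{\pi,q}(h,x)-J_S^*(h,x)|.$$

Lemma 2 gives $\Delta_t\le\kappa E_{t+1}+4\kappa\, d(p,q)$. By (1) and $\eta$-consistency, $\|\pi_S(h)-\pi_S^*(h)\|^2\le\kappa(2\Delta_t+\eta)$. Comparing both $\Phi_t(h,\omega)$ and $\Phi^*_t(h,\omega)$ with $\Phi^*_{t+1}((h,\pi_S(h)),\omega)$, we obtain

$$E_t\le E_{t+1}+K\big(E_{t+1}+d(p,q)+\eta\big)^{\beta_{t+1}/2}.\tag{4}$$

Both quantities in the statement are at most $2\Delta_1+\eta$, and also at most $2\kappa$. We may thus assume that $\delta=d(p,q)+\eta\le1$. Starting from $E_{T+1}=0$, inequality (4) gives $E_t\le K\delta^{\beta_t}$. Hence $\Delta_1\le K\delta^{\beta_2}$, which proves the first claim.

For spectral $\rho$, assume instead that $\delta=d(p,q)+\sqrt\eta\le1$. At a node $S\in\mathcal S_T$, Lemma 2 shows that $J_S^{\pi,q}-J_S^*$ is $K\delta$-Lipschitz in $x$. The distance $r=\|\pi_S(h)-\pi_S^*(h)\|$ therefore satisfies $\kappa^{-1}r^2\le\delta^2+K\delta r$. Thus $E_T\le K\delta=K\delta^{2\beta_T}$, and (4) gives $E_t\le K\delta^{2\beta_t}$ for all $t\le T$. □

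The plug-in procedure sets $q_\omega=(n_\omega+1)/(n+|\Omega|)$, where $n_\omega$ counts the samples equal to $\omega$. It takes any $(1/n)$-consistent policy $\pi$ for $q$, and returns $\hat x_1=\pi_\Omega$ and $\hat v=J_\Omega^{\pi,q}(\pi_\Omega)$.

**Corollary 4** *The plug-in procedure satisfies Theorem 1(a).*

*Proof.* Since $p_\omega\ge1/\kappa$, we have $\min\{1,d(p,q)\}\le2\kappa\|p-q\|_\infty$. The binomial variance formula then gives

$$\mathbb E\big[\min\{1,d(p,q)\}\big]\le Kn^{-1/2}.\tag{5}$$

Apply Proposition 3 and Jensen's inequality, noting that $2\beta_2\le1$. □

## 3 Repeated Squaring Revisited

Chains of relations $y_g^2=y_{g-1}$ are a classical source of poor error bounds; see [19]. Beck, Bienstock, Schmidt and Thürauf [2] use such a chain inside one follower to produce an ill-behaved bilevel program. Here each individual level must satisfy (1), so the chain has to be divided among the levels. We divide it according to the standard tree-depth decomposition of a path [11]. A related doubling occurs in lower bounds for quantifier elimination [5].

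Let $G=2^{T-1}$, and introduce variables $y_g\in[0,a_g]$ for $g=1,\dots,G$. Put $y_0=0$. If $2^\nu$ is the largest power of two dividing $g$, assign $y_g$ to stage $\tau(g)=T-\nu$. For $T=4$, the stages along the chain are

$$4,\ 3,\ 4,\ 2,\ 4,\ 3,\ 4,\ 1 .$$

Between any two variables of one stage lies a variable of an earlier stage. This will prevent a stage from influencing its own inputs.

We use two versions of the chain:

- In the *quadratic chain*, $a_g=2$ and $\ell_g(y)=y^2$.
- In a *linear chain*, $0<a_g\le2$ and $\ell_g(y)=a_gy$.

In either case $\ell_g$ is an increasing bijection from $[0,a_g]$ onto $[0,a_g^2]$, and

$$|\ell_g(y)-\ell_g(y')|\ge(y-y')^2.\tag{6}$$

Put $r_g(y)=\ell_g(y_g)-y_{g-1}$, so that $|r_g|\le4$. Given offsets $s_g\ge0$ with $a_{g-1}+s_g\le a_g^2$ for $g\ge2$, define

$$F_1(y)=|r_G(y)-s_G|+y_{G-1},\qquad F_t(y)=\sum_{g\ge2:\ \tau(g)=t}|r_g(y)-s_g|\quad(2\le t\le T).$$

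Our models have a nonempty set of *active* nodes, closed under taking parents. An active node of stage $t$ chooses the variables with $\tau(g)=t$. At all other nodes the feasible set is a single point. A path is *active* if it lies in an active node of stage $T$, and all other paths have constant costs. Let $C(y)\in\mathbb R^\Omega$ be the cost vector when every active node uses its coordinates of $y$.

We say that such a model *realizes the chain at $p$ with seed $\zeta\in[0,a_1]$* if there are constants $k_S$ and $\lambda_S\ge\lambda>0$ such that

$$\rho_{S,p}(C(y))=k_S+\lambda_SF_t(y)\quad\text{for all }t,\text{ active }S\in\mathcal S_t,\text{ and }y\text{ with }y_1=\zeta,\tag{7}$$

$$\rho_{S,p}(C(y))\ge k_S+\lambda_SF_T(y)+\lambda(y_1-\zeta)^2\quad\text{for all active }S\in\mathcal S_T\text{ and all }y.\tag{8}$$

**Proposition 5** *If the model realizes the chain with seed $\zeta$, then (1) holds with $\lambda$ in place of $\kappa^{-1}$. The resulting decisions $y^*$ satisfy $y_1^*=\zeta$ and $\ell_g(y_g^*)=y_{g-1}^*+s_g$ for $g\ge2$. Moreover,*

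$$J_\Omega^*(x_1)=k_\Omega+\lambda_\Omega\Big(y^*_{G-1}+\big|\ell_G(x_1)-y^*_{G-1}-s_G\big|\Big).\tag{9}$$

*Proof.* We construct $\pi^*$ backward, using the same rule at all active nodes of a stage. The induction hypothesis at stage $t$ is as follows. Whatever the first $t$ decisions are, the later rules produce $r_j(y)=s_j$ for every $j\ge2$ with $\tau(j)>t$, and they produce $y_1=\zeta$ if $t<T$. For $t=T$ this is vacuous.

Consider $g\ge2$ with $\tau(g)=t$, and put $g'=g-2^{T-t}$. Either $g'=0$ or $\tau(g')<t$. Every index strictly between $g'$ and $g$ belongs to a stage later than $t$.

If $g'>0$, the equations $r_j=s_j$ for $g'<j<g$ determine $y_{g-1}$ from $y_{g'}$, which is part of the history. If $g'=0$, then $t<T$, and the equations for $1<j<g$ determine $y_{g-1}$ from $y_1=\zeta$. In both cases $y_{g-1}=u_g(h)$ depends on the history alone, and not on the stage-$t$ decision.

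Let the stage-$t$ rule choose $y_g=\ell_g^{-1}(u_g(h)+s_g)$, together with $y_1=\zeta$ if $t=T$. This choice makes every absolute value in $F_t$ vanish, and so extends the induction hypothesis. When $t=1$, the additional term $y_{G-1}=u_G$ is a constant.

After any decision $x$ at an active node $S$, all active paths in $S$ see the same vector $y$. Hence (6), (7) and (8) show that the objective at $x$ exceeds its value at $\pi^*_S(h)$ by at least $\lambda\|x-\pi_S^*(h)\|^2$. Finally, (9) is (7) at the root. □

We convert this into a statistical bound by Le Cam's two-point method [21, Chapter 2].

**Corollary 6** *Suppose a model realizes the chain at $p^0$ with zero seed and offsets, and realizes it at $p^1$ with $y_{G-1}^*=u$. Suppose $\lambda_\Omega$ is the same in both cases, and let $k^0,k^1$ be the two values of $k_\Omega$. If $|p^1_\omega/p^0_\omega-1|\le n^{-1/2}$ for all $\omega$, then every procedure has*

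- *regret at least $\lambda_\Omega u/8$ under $p^0$ or $p^1$, and*
- *value error at least $(\lambda_\Omega u-|k^1-k^0|)/8$ under $p^0$ or $p^1$.*

*Proof.* The relative entropy of $p^1$ with respect to $p^0$ is at most their chi-squared divergence, which is at most $1/n$. By Pinsker's inequality, the laws of $n$ samples have total variation distance at most $2^{-1/2}$. If two nonnegative losses sum to at least $\Delta$ for every output, the larger expected loss is therefore at least $\Delta(1-2^{-1/2})/2\ge\Delta/8$.

By (9), the two regrets of any $x_1$ sum to at least $\lambda_\Omega u$. The two values differ by at least $\lambda_\Omega u-|k^1-k^0|$. □

From now on, $\delta=1/(4\sqrt n)$.

## 4 Sample Complexity of Multilevel MSD Risk Models

We use one active node $S_t$ at each stage, with $\Omega=S_1\supset\dots\supset S_T$. Each path outside $S_t$ forms a stage-$t$ node by itself. As in [6], side paths with constant costs control how each stage weights the remaining paths. We specify masses, which are then normalized to give probabilities.

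Let $\theta\in[0,1/2]$ be the unknown parameter. The node $S_T$ contains the following paths:

- For each $g=1,\dots,G$, three paths of mass $1$, with costs
$$100\tau(g)+2r_g(y),\qquad100\tau(g)+25-r_g(y),\qquad100\tau(g)-25-r_g(y).$$
- Two paths of mass $1$, with costs $125+y_{G-1}$ and $75-y_{G-1}$.
- A path of mass $1+\theta$ and cost $1$, and a path of mass $1-\theta$ and cost $0$.

The mass-weighted sum of these costs does not depend on $y$. For $t=T,\dots,1$ in turn, add one path of mass $1$ that lies in $S_t$ and in no later active node. Choose its constant cost so that the conditional mean on $S_t$ is $100t$ when $\theta=0$.

The total mass $N_t$ of $S_t$ is independent of $\theta$. For general $\theta$, the conditional mean on $S_t$ is $100t+\theta/N_t$. Put $s_g=\theta/(2N_{\tau(g)})$.

We now compute the total excess over the mean at $S_t$. A triple with $\tau(g)\ne t$ lies entirely on one side of the mean, so its contribution does not depend on $y$. A triple with $\tau(g)=t$ contributes

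$$[2r_g-2s_g]_++(25-r_g-2s_g)=|r_g-s_g|+25-3s_g .$$

The pair involving $y_{G-1}$ contributes $y_{G-1}+25-\theta/N_1$ if $t=1$, and nothing otherwise. The other paths have constant costs. Consequently,

$$\rho_{S_t,p}(C(y))=k_t(\theta)+\frac{\gamma}{N_t}\Big(F_t(y)+\mathbf 1_{\{t=T\}}\,|\ell_1(y_1)-s_1|\Big),\tag{10}$$

where $k_t$ is Lipschitz with a constant depending only on $T$.

**Proposition 7** *Theorem 1(c) holds, as does the MSD part of Theorem 1(d).*

*Proof.* First use the quadratic chain. By (6) and (10), the model realizes it with seed $\sqrt{s_1}$ and $\lambda=\gamma/N_1$. By Proposition 5, the model is $\kappa$-regular for all $\theta\in[0,1/2]$, with $\kappa$ depending only on $T$ and $\gamma$.

Let $p^0$ and $p^1$ correspond to $\theta=0$ and $\theta=\delta$. At $p^1$ we have $y_g^*\ge(y_{g-1}^*)^{1/2}$, and hence

$$u=y_{G-1}^*\ge\Big(\frac{\delta}{2N_T}\Big)^{2^{1-G}}\ge c\,n^{-1/e_T},$$

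because $e_T=2^G$. Also $|k^1-k^0|=O(n^{-1/2})$, which is of smaller order. Corollary 6 gives both lower bounds for a model that does not depend on $n$.

To obtain affine costs, let $a_g$ be the value $y_g^*$ just found at $p^1$, and use the linear chain with these bounds. Then $a_g^2=a_{g-1}+\delta/(2N_{\tau(g)})$, where $a_0=0$. The offsets are therefore admissible for $\theta\in\{0,\delta\}$. Formula (10) still holds, and the model realizes the chain with seeds $0$ and $a_1$. The decisions are again $y^*=0$ at $p^0$ and $y_g^*=a_g$ at $p^1$. All constants are uniform in $n$, so the same bounds follow. □

## 5 Sample Complexity of Multilevel AVaR Risk Models

We keep the same arrangement of active nodes and set all offsets to zero. Now $S_T$ contains the following paths:

- For each $g=2,\dots,G$, two paths of mass $1$, with costs $100\tau(g)\pm r_g(y)$.
- One path of mass $1$, with cost $150+y_{G-1}$.
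- Two paths of masses $1\pm\theta$, with respective costs $100(T+1)+\frac12\ell_1(y_1)\mp y_1$.

Call the constant term of a cost its *level*. Every cost is within $4$ of its level.

For $t=T,\dots,1$ in turn, add two paths that lie in $S_t$ and in no later active node, with constant costs $100(T+1)$ and $0$. Choose their masses so that, within $S_t$,

$$(\text{mass above level }100t)+\tfrac12(\text{mass at level }100t)=\alpha N_t,$$

where $N_t$ is the total mass of $S_t$. Any sufficiently large $N_t$ gives positive masses, and they do not depend on $\theta$.

The worst $\alpha$-fraction of $S_t$ consists of all paths above level $100t$, together with the costlier member of each pair at level $100t$. Such a pair contributes $100t+|r_g|$. A pair with $\tau(g)>t$ contributes a constant. The path at level $150$ is included only when $t=1$. Therefore

$$\rho_{S_t,p}(C(y))=k_t+\frac1{\alpha N_t}\Big(F_t(y)+\ell_1(y_1)-2\theta y_1\Big),\tag{11}$$

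with $k_t$ independent of $y$ and $\theta$.

**Proposition 8** *Theorem 1(b) holds for $\mathrm{AVaR}_\alpha$, as does the AVaR part of Theorem 1(d).*

*Proof.* Use either the quadratic chain or the linear chain with $a_g=\delta^{2^{1-g}}$. Let $p^0,p^1$ correspond to $\theta=0,\delta$. For both chains and both values of $\theta$,

$$\ell_1(y_1)-2\theta y_1\ge(y_1-\theta)^2-\theta^2,$$

with equality at $y_1=\theta$. By (11), the model realizes the chain with seed $\theta$ and $\lambda=\lambda_\Omega=1/(\alpha N_1)$. It is thus $\kappa$-regular, with $\kappa$ depending only on $T$ and $\alpha$.

At $p^1$ we have $u=\delta^{2^{2-G}}\ge cn^{-2/e_T}$. Moreover, $|k^1-k^0|=\lambda_\Omega\delta^2\le\lambda_\Omega u/4$. Apply Corollary 6. □

## 6 Sample Complexity of General Multilevel Risk Models

For an arbitrary $\rho$ there is no formula like (10) or (11). Instead, we find a tree on which the risks at the active nodes can be varied independently, and then solve for the costs.

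We twice use the following fact [13, Theorem 24.5]. If finite convex functions $f_i$ converge pointwise to a finite function $f$ on an open convex set, and $x_i\to x$ in that set, then $\partial f_i(x_i)$ eventually lies in any given neighborhood of $\partial f(x)$.

**Lemma 9** *Let $\rho\notin\{\mathbb E,\max\}$. There are a $T$-stage tree, probabilities $p$, a set of active nodes, and a vector $z^0\in\mathbb R^\Omega$ with distinct coordinates, with the following property. The functions $\rho_{S,p}$, for active $S$, are differentiable at $z^0$, and their gradients restricted to the active paths are linearly independent.*

*Proof.* We distinguish two cases.

*Case 1: $\rho=(1-\mu)\mathbb E+\mu\max$ with $0<\mu<1$.* Take the complete binary tree with $2^T$ equally likely paths. Make every node active, and let $z^0$ have distinct coordinates. If $\omega(S)$ is the costliest path of $S$, the gradient for $S$ is

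$$(1-\mu)\mathbf 1_S/|S|+\mu\mathbf 1_{\{\omega(S)\}}.$$

Suppose a nontrivial combination of these gradients vanishes, with coefficients $c_S$. Let $t$ be the last stage having a nonzero coefficient. For any $S\in\mathcal S_t$, examine first a path of $S$ other than $\omega(S)$, and then $\omega(S)$ itself. This gives

$$\sum_{S'\supseteq S}\frac{c_{S'}}{|S'|}=0,\qquad\sum_{S'\supseteq S:\ \omega(S')=\omega(S)}c_{S'}=0 .$$

If $t=1$, then $c_\Omega=0$, a contradiction. Otherwise, consider any two siblings at stage $t$. The one not containing their parent's costliest path has coefficient zero, by the second equation. The first equation shows that the siblings have equal coefficients. Thus all stage-$t$ coefficients vanish, again a contradiction.

*Case 2: $\rho$ is not a mixture of $\mathbb E$ and $\max$.* We first find a random variable whose maximizing distortion is unique and is not affine on $(0,1)$.

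The distortions that are affine on $(0,1)$ are given by $w_\mu(u)=\mu+(1-\mu)u$ for $u>0$. They represent the mixtures of $\mathbb E$ and $\max$. Let $\bar\mu$ be the largest $\mu$ with $w_\mu\in\mathcal W$. Since $\rho\ne\rho_{w_{\bar\mu}}$, some $w\in\mathcal W$ exceeds $w_{\bar\mu}$ on an interval. We can therefore choose a continuous $f>0$ on $[0,1]$ with $\int w^2f>\int w_{\bar\mu}^2f$.

Let $w^*$ maximize $\int w^2f$ over $\mathcal W$. Then $w^*$ is not affine on $(0,1)$. By the Cauchy–Schwarz inequality, it is the unique maximizer of $\int ww^*f$ over $\mathcal W$.

Put $B=\int_U^1w^*f$, with $U$ uniform on $[0,1]$. This variable has a continuous distribution supported on an interval, and (2) gives $\rho_w(B)=\int ww^*f$. So $w^*$ is the unique maximizing distortion for $B$.

Choose differentiability points $0<u_1<u_2<1$ of $w^*$ with slopes $A_1>A_2\ge0$. After an increasing affine change of $B$, we may assume that

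$$\mathrm P\{B>0\}=u_1,\qquad\mathrm P\{B>-1\}=u_2.$$

Now suppose that $Z_i$ are uniformly bounded, take finitely many values, satisfy $Z_i\le\sup B$, and converge in distribution to $B$. By (3) and dominated convergence, $\rho_w(Z_i)\to\rho_w(B)$ uniformly in $w$. By compactness and uniqueness, any maximizing distortions $w_i$ for $Z_i$ converge pointwise to $w^*$.

Define the *weight* of an atom $s$ of $Z_i$ to be the slope of the chord of $w_i$ over $[\mathrm P\{Z_i>s\},\mathrm P\{Z_i\ge s\}]$. Weights are nonnegative and nondecreasing in $s$. If $s$ is fixed and $0<\mathrm P\{B>s\}<1$, the quoted convergence fact shows that all limit points of its weight are supergradients of $w^*$ at $\mathrm P\{B>s\}$.

Fix a small $\epsilon>0$. Choose $R>1$ so large that, for $s\in[-1/R,0]$, all these supergradients are within $\epsilon$ of $A_1$. Let $S_{T+1}$ consist of $T+1$ equally likely paths, called *probes*. Give probe $j\le T$ the cost $-R^{-j}$, and give probe $T+1$ the cost $0$.

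For $t=T,\dots,1$, form $S_t$ by adding to $S_{t+1}$ finitely many paths whose costs approximate $R^{-t}B$ in distribution. Take these costs in the support of $R^{-t}B$, and keep all costs distinct. Give $S_{t+1}$ a small conditional probability in $S_t$. The nodes $S_1,\dots,S_T$ are the active ones, arranged as in Section 4.

After multiplication by $R^t$, all costs in $S_t$ are at most $\sup B$. Their conditional law tends to that of $B$ as the approximation is refined and the conditional probability of $S_{t+1}$ tends to zero. In these units, probe $t$ costs $-1$, the probes $j>t$ have costs in $[-1/R,0]$, and the probes $j<t$ cost less than $-1$.

We can therefore arrange that, for every maximizing distortion at $S_t$, the probe weights $d_{tj}$ satisfy

$$|d_{tj}-A_1|<2\epsilon\quad(j>t),\qquad|d_{tt}-A_2|<2\epsilon,\qquad0\le d_{tj}\le d_{tt}\quad(j<t).\tag{12}$$

A small perturbation of the costs preserves their order. By compactness of $\mathcal W$, it also preserves (12). Convex functions are differentiable almost everywhere, so we may choose a perturbed cost vector $z^0$ at which every $\rho_{S_t,p}$ is differentiable. Its partial derivative at probe $j$ is then $d_{tj}$ times the common conditional probability of the probes in $S_t$.

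Consider the $T\times T$ matrix with entries $d_{tj}-d_{t,T+1}$. By (12), its entries are bounded uniformly for small $\epsilon$. Those above the diagonal are $O(\epsilon)$, and those on the diagonal are $A_2-A_1+O(\epsilon)$. For small $\epsilon$ the matrix is nonsingular, which proves independence. □

Fix the objects given by Lemma 9. We next add a device that makes the last stage sensitive to an unknown probability.

Since $\rho\ne\max$, there is $u_0\in(0,1)$ with

$$c_0=1-\max_{w\in\mathcal W}w(u_0)>0.$$

Indeed, otherwise (2) would make $\rho(Z)$ at least every quantile of $Z$. By concavity, every chord of every $w\in\mathcal W$ within $[0,u_0]$ has slope at least $c_0$.

For each active $S\in\mathcal S_T$, let $\omega(S)$ be its costliest path under $z^0$. Choose $\sigma>0$ so that $2\sigma$ is less than $u_0$ and less than each conditional probability $\mathrm P\{\omega(S)\mid S\}$.

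Suppose that, in every active $S\in\mathcal S_T$, a surcharge $r\ge0$ is added to the cost vector $z$ on a part of $\omega(S)$ having conditional probability $(1-\delta)\sigma$ given $S$. Let $\Psi_r(z)$ be the resulting vector of risks at all active nodes. Its components are convex in $z$ and $1$-Lipschitz in $r$. The map $\Psi_0$ has components $\rho_{S,p}$ and does not depend on $\delta$.

**Lemma 10** *There is $r_0>0$, independent of $\delta$, with the following property. For $\|b\|_\infty\le r_0/4$ and $0\le r\le r_0/4$, the equation*

$$\Psi_r(z)=\Psi_0(z^0)+b$$

*has a solution $z(b,r)$ that agrees with $z^0$ on the inactive paths and keeps each $\omega(S)$ costliest in $S$. The solution is bounded and Lipschitz in $(b,r)$, uniformly in $\delta$.*

*Proof.* By Lemma 9, the derivative of $\Psi_0$ at $z^0$ has a linear right inverse $M$ whose values are supported on the active paths. Put

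$$H_r(\xi)=\Psi_r(z^0+M\xi)-\Psi_0(z^0)-\xi .$$

The components of $H_r$ are convex and lie within $r$ of those of $H_0$. The map $H_0$ has value and derivative zero at the origin.

By the quoted convergence fact, there is $r_0>0$ such that all subgradients of these components have $1$-norm at most $1/2$ whenever $r\le r_0$ and $\|\xi\|_\infty\le r_0$. This holds uniformly in $\delta$, since the fact applies to any sequence with $r\to0$ and $\xi\to0$, however $\delta$ varies. Shrink $r_0$ so that $z^0+M\xi$ is ordered like $z^0$ throughout this cube.

The map $\xi\mapsto b-H_r(\xi)$ is a $\frac12$-contraction on the cube. It maps the cube to itself, because its values have norm at most $r_0/4+r_0/4+r_0/2$. When $(b,r)$ changes to $(b',r')$, its fixed point moves by at most $2(\|b-b'\|_\infty+|r-r'|)$. Take $z(b,r)=z^0+M\xi$ at the fixed point. □

**Proposition 11** *Theorem 1(b) holds for every law-invariant coherent $\rho\notin\{\mathbb E,\max\}$.*

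*Proof.* Use the linear chain with $a_g=\delta^{2^{1-g}}$ and zero offsets, so that $y_1\in[0,\delta]$. Let $\epsilon_0=r_0/(40G)$. For active $S\in\mathcal S_t$, put

$$b_S(y)=\epsilon_0\Big(F_t(y)+\mathbf 1_{\{t=T\}}\,y_1(\delta-y_1)\Big),\qquad r(y)=\epsilon_0\,|y_1-\delta/2| .$$

Lemma 10 supplies base costs $z(b(y),r(y))$. They are bounded and Lipschitz uniformly in $n$.

Split each $\omega(S)$ into three paths with the same base cost. The first also pays $r(y)$ when $y_1>\delta/2$. The second also pays $r(y)$ when $y_1<\delta/2$. The third pays no surcharge.

Under $p^1$, give the first two paths conditional probabilities $(1-\delta)\sigma$ and $(1+\delta)\sigma$ in $S$. Under $p^0$, interchange these probabilities. Then $|p^1_\omega/p^0_\omega-1|\le4\delta=n^{-1/2}$ for all $\omega$.

Consider $p^1$. If $y_1\ge\delta/2$, the surcharge falls on conditional probability $(1-\delta)\sigma$. By law invariance, the vector of risks is then exactly $\Psi_0(z^0)+b(y)$. This proves (7) with seed $\delta$ and $\lambda_S=\epsilon_0$. It also proves (8) on this range, because there $y_1(\delta-y_1)\ge(\delta-y_1)^2$.

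If $y_1<\delta/2$, the surcharge falls on conditional probability $(1+\delta)\sigma$. By (2), a surcharge $r$ on a part of the costliest path having probability $m$ increases $\rho_w$ by $r\,w(m)$. At an active node of stage $T$, the larger probability therefore increases every $\rho_w$, and hence $\rho$, by at least a further $2c_0\sigma\delta\,r(y)$. With $s=\delta/2-y_1\in[0,\delta/2]$, concavity in $s$ gives

$$y_1(\delta-y_1)+2c_0\sigma\delta s=\tfrac14\delta^2-s^2+2c_0\sigma\delta s\ge\min\{\tfrac14,c_0\sigma\}\,\delta^2 .$$

Since $\delta^2\ge(y_1-\delta)^2$, inequality (8) holds everywhere with $\lambda=\epsilon_0\min\{1/4,c_0\sigma\}$.

Interchanging the two halves of $[0,\delta]$ shows that the model realizes the chain at $p^0$ with seed $0$ and the same constants $k_S$, $\lambda_S$ and $\lambda$. By Proposition 5, the model is $\kappa$-regular at both distributions, with $\kappa$ independent of $n$. Corollary 6 applies with $k^0=k^1$ and $u=\delta^{2^{2-G}}\ge cn^{-2/e_T}$. □

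This completes the proof of Theorem 1. The same construction determines how accurately each level must be solved when $p$ is known. For that question, the exponent is the same for all the risk measures concerned.

**Corollary 12** *Let $\rho\notin\{\mathbb E,\max\}$ be law invariant and coherent, and let $T\ge2$. If a model is $\kappa$-regular at $p$, then every $\eta$-consistent policy for $p$ has root risk within $K\eta^{2/e_T}$ of $v$. For one fixed regular model and all small $\eta$, some such policy has root risk at least $v+c\,\eta^{2/e_T}$, where $c>0$.*

*Proof.* The upper bound is Proposition 3 with $q=p$.

For the lower bound, use the quadratic chain with zero offsets and the costs $z(b(y),0)$, where $b_S(y)=\epsilon_0(F_t(y)+\mathbf 1_{\{t=T\}}y_1^2)$. This model realizes the chain with seed $0$, so it is regular.

Now build the policy in the proof of Proposition 5 using $\zeta=(\eta/\epsilon_0)^{1/2}$ instead. It is $\eta$-optimal at stage $T$. At every earlier stage it is exactly optimal given the later rules. Its root risk is $v+\epsilon_0\zeta^{2^{2-G}}=v+c\,\eta^{2/e_T}$. □

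## 7 Brief Concluding Remarks

The multilevel model was introduced to combine a simply stated objective with time consistency. Besides its computational price, it has a statistical one. With Lipschitz data and quadratic growth, the exponent of $1/\varepsilon$ in its worst-case sample complexity is doubly exponential in the number of stages. Among law-invariant coherent measures, only $\mathbb E$ and $\max$ escape, and for these the model is already nested.

The slow rates concern the exact multilevel solution under the true probabilities. Approximate consistency is much easier to obtain: by Lemma 2, the plug-in policy is $(1/n+8\kappa\,d(p,q))$-consistent for $p$. Corollary 12 shows how little this can imply about the exact solution.

The bounds are worst-case statements, and a particular application may behave far better. For a general non-spectral $\rho$, we have located the sample exponent only between $e_T/2$ and $e_T$. Both ends are attained, and we do not know whether intermediate values occur. We also leave open the exact exponent when the number of variables at each node is bounded independently of $T$.
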